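# Linear-convex control problems with time inconsistency: which discount functions guarantee a unique open-loop equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract:** Open-loop equilibrium controls of a deterministic time-inconsistent problem correspond to solutions of a nonlocal two-point boundary value problem. We determine when its solvability is guaranteed on classes of discounted problems with linear dynamics and separable convex costs. A class is specified by a discount function and by bounds, possibly infinite, on the condition numbers of the control cost and the state cost. The horizon and the dimension are arbitrary, and the free dynamics grow at most at half the long-run discount rate. A finite bound for the control cost comes with unconstrained controls and a compatibility condition on the input matrix. A finite bound for the state cost comes with zero terminal cost. We prove that existence throughout a class, uniqueness throughout it, and solvability of all its Riccati type equations are each equivalent to one factorization property of the Laplace transform of the discount function. For mixtures of exponentials this property is an explicit inequality, which is sharp already in dimension three.

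**Keywords:** time inconsistency; open-loop; equilibrium control; two-point boundary value problem; Riccati type equation; Nevanlinna–Pick interpolation

## 1. Introduction

Under exponential discounting, a control that is optimal today remains optimal later. This fails for other discount functions. Since Strotz [1], it has been customary to regard the decision makers at different times as players of a game and to seek an equilibrium.

Equilibria in feedback form were studied by Ekeland and Lazrak [2], Yong [3], and Björk, Khapko and Murgoci [4]. Cai, Chen, Peng and Wei [5] proved existence and uniqueness of linear feedback equilibria for deterministic linear quadratic (LQ) problems. A recent existence theory for relaxed feedback equilibria of diffusions is given in [6].

Open-loop equilibria were introduced by Hu, Jin and Zhou [7,8], and Djehiche and Huang [9] characterized them for nonlinear stochastic problems. In the deterministic case, Ji [10, Theorem 3.3] showed that an equilibrium exists if and only if a quasi-variational problem has a solution. Ji also constructed an LQ equilibrium under the assumption that a nonsymmetric Riccati type equation is solvable [10, Theorem 4.2]. These theorems do not decide which data make the equations solvable.

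Several sufficient conditions are known. Existence and uniqueness hold for a class of LQ problems with scalar state [7,8], and for general Lipschitz systems on short horizons (Hamaguchi [11]). Nguwi and Privault [12] treated existence of relaxed equilibria for scalar nondegenerate diffusions. Li, Wang and Yong [13] solved forward-backward Volterra equations under a nonlocal monotonicity assumption.

Here we give a necessary and sufficient condition on the data. Let $\lambda$ be a discount function with long-run rate $\rho$. Section 2 defines a class $\mathcal P(\lambda,\kappa_1,\kappa_2)$ of linear-convex problems, where $\kappa_1,\kappa_2\in(1,\infty]$ bound the condition numbers of the control cost and the state cost. The structural restrictions listed in the abstract are conditions (C1)–(C4) there. Put $c_i=2\sqrt{\kappa_i}/(1+\kappa_i)$. Our main result, Theorem 4.5, says that every problem in the class has an equilibrium if and only if

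$$z\int_0^\infty e^{(\rho-z)r}\lambda(r)\,dr=\tau\,\frac{1+c_2\alpha_2(z)}{1+c_1\alpha_1(z)},\qquad \operatorname{Re}z>0,$$

for some $\tau>0$ and holomorphic $\alpha_1,\alpha_2$ bounded by one. In that case the equilibrium is unique, and the Riccati assumption of [10] holds automatically. For a mixture of exponentials, that is, a weighted discount function in the sense of [14], the condition becomes

$$\beta\ \ge\ \Big(\frac{\sqrt{\kappa_1}-1}{\sqrt{\kappa_1}+1}\Big)^2\Big(\frac{\sqrt{\kappa_2}-1}{\sqrt{\kappa_2}+1}\Big)^2,$$

where $\beta$ is the weight of the smallest rate. The criterion concerns a whole class; an individual problem may be solvable when it fails.

The sufficiency proof is in the spirit of the multiplier method of Zames and Falb [15]. Proving the necessity of a multiplier condition by convex separation is an idea from robust control; see Megretski and Treil [16]. We also use the operator view of Pick interpolation due to Sarason [17]. The main work is to identify the right factorization and to turn its failure into a finite-horizon control problem without equilibrium.

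Section 2 fixes the setting. Section 3 proves existence and uniqueness. Section 4 treats LQ problems, proves the converse, and evaluates the criterion.

## 2. Problem setting

Let $T>0$, let $U\subset\mathbb R^m$ be nonempty and closed, and let $\mathcal U=L^\infty([0,T];U)$. Controls that agree almost everywhere are identified. For an initial pair $(t,x)$, consider

$$\dot Y(s)=h(s,Y(s),u(s)),\quad s\in[t,T],\qquad Y(t)=x\in\mathbb R^n, \tag{2.1}$$

with the cost

$$K(t,x;u)=\int_t^T\phi(t,x;s,Y(s),u(s))\,ds+\psi(t,x;Y(T)). \tag{2.2}$$

**Definition 2.1** ([7,10]). Let $\bar u\in\mathcal U$ have trajectory $\bar Y$ with $\bar Y(0)=y_0$. Let $u^{\varepsilon,t,v}$ equal $v$ on $(t,t+\varepsilon]$ and $\bar u$ elsewhere. We call $\bar u$ an *equilibrium control from $y_0$* if

$$\lim_{\varepsilon\searrow0}\frac{K(t,\bar Y(t);u^{\varepsilon,t,v})-K(t,\bar Y(t);\bar u)}{\varepsilon}\ge0\qquad\text{for all }(t,v)\in[0,T)\times U.$$

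For the characterization of equilibria we need only the following assumption.

**[H]** The maps $h,\phi,\psi,h_y,\phi_y,\psi_y$ are continuous, and $h_y$ is bounded.

A *discount function* is a continuous $\lambda:[0,\infty)\to(0,\infty)$ with $\lambda(0)=1$ whose long-run rate $\rho=-\lim_{r\to\infty}r^{-1}\log\lambda(r)$ exists and is finite. Set

$$\lambda_0(r)=e^{\rho r}\lambda(r),\qquad \mu(z)=z\int_0^\infty e^{-zr}\lambda_0(r)\,dr,\qquad z\in\Pi=\{\operatorname{Re}z>0\}.$$

Since $\log\lambda_0(r)=o(r)$, the function $\mu$ is holomorphic on $\Pi$. It is positive on $(0,\infty)$. For $\kappa\in[1,\infty]$ write

$$c(\kappa)=\frac{2\sqrt\kappa}{1+\kappa},\qquad \theta(\kappa)=\frac{1-c(\kappa)}{1+c(\kappa)}=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,$$

with $c(\infty)=0$ and $\theta(\infty)=1$.

The *condition number* $\operatorname{cond}(f)$ of a function $f(s,y)$ is the infimum of $b/a$ over all $0<a\le b$ such that every $f(s,\cdot)$ is $a$-strongly convex and has a $b$-Lipschitz gradient. It is $\infty$ if there is no such pair.

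Fix $\kappa_1,\kappa_2\in(1,\infty]$ and put $c_i=c(\kappa_i)\in[0,1)$. The class $\mathcal P=\mathcal P(\lambda,\kappa_1,\kappa_2)$ consists of all problems (2.1)–(2.2), with any $T,n,m$, that satisfy the following.

**(C1)** $U$ is convex and $h=A(s)y+B(s)u$, where $A,B$ are continuous and $A+A^\top\le\rho I$.

**(C2)** $\phi=\lambda(s-t)[f(s,y)+\ell(s,u)]$ and $\psi=\lambda(T-t)\gamma(y)$. The functions $f,\ell,\gamma,f_y,\ell_u,\gamma_y$ are continuous. Moreover, $f(s,\cdot)$ and $\gamma$ are convex, and $\ell(s,\cdot)$ is $\nu$-strongly convex on $\mathbb R^m$ for some $\nu>0$ independent of $s$.

**(C3)** If $\kappa_1<\infty$, then $\operatorname{cond}(\ell)<\kappa_1$, $U=\mathbb R^m$, and $\dot B=AB-B\tilde A$ for some continuous $\tilde A$ with $\tilde A+\tilde A^\top\le\rho I$.

**(C4)** If $\kappa_2<\infty$, then $\operatorname{cond}(f)<\kappa_2$ and $\gamma=0$.

The last requirement in (C3) holds, for instance, when $B=I$. The choice $\kappa_1=\infty$ allows every input matrix and every closed convex control constraint. The choice $\kappa_2=\infty$ allows all convex state costs as in (C2), without a growth restriction. Every problem in $\mathcal P$ satisfies [H].

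Our criterion is the following.

**[F]** There are $\tau>0$ and holomorphic functions $\alpha_1,\alpha_2$ on $\Pi$, with $|\alpha_i|\le1$, such that

$$(1+c_1\alpha_1)\,\mu=\tau\,(1+c_2\alpha_2).$$

## 3. Equilibrium control

We begin with the characterization in [10, Theorem 3.3]; see also [8,9]. We include a proof because the growth assumptions of [10] do not cover $\mathcal P$.

Given $(\bar Y,\bar u)$, let $\Phi(s,t)$ be the transition matrix of $h_y(s,\bar Y(s),\bar u(s))$. Define the continuous functions

$$\omega(t)=\int_t^T\Phi^\top(s,t)\phi_y(t,\bar Y(t);s,\bar Y(s),\bar u(s))\,ds+\Phi^\top(T,t)\psi_y(t,\bar Y(t);\bar Y(T)),$$

$$\mathcal H(t,v)=\langle\omega(t),h(t,\bar Y(t),v)\rangle+\phi(t,\bar Y(t);t,\bar Y(t),v).$$

**Proposition 3.1.** Under [H], $\bar u$ is an equilibrium control if and only if

$$\bar u(t)\in\arg\min_{v\in U}\mathcal H(t,v)\qquad\text{for a.e. }t. \tag{3.1}$$

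*Proof.* Fix $t<T$ and $v\in U$. Let $U_0\subset U$ be a compact set containing $v$ and almost all values of $\bar u$. Let $Z$ be the difference between the perturbed trajectory and $\bar Y$. Gronwall's inequality gives $\sup|Z|=O(\varepsilon)$. Hence

$$\dot Z=h_y(s,\bar Y,\bar u)Z+\mathbf 1_{(t,t+\varepsilon]}\,[h(s,\bar Y,v)-h(s,\bar Y,\bar u)]+e,\qquad \|e\|_{L^1}=o(\varepsilon).$$

Insert the variation of constants formula into the first-order expansion of the cost. Uniform continuity on compact sets lets us replace the evaluation time $t$ by $s$ on $[t,t+\varepsilon]$, and we obtain

$$K(t,\bar Y(t);u^{\varepsilon,t,v})-K(t,\bar Y(t);\bar u)=\int_t^{t+\varepsilon}[\mathcal H(s,v)-\mathcal H(s,\bar u(s))]\,ds+o(\varepsilon).$$

If $\bar u$ is an equilibrium, this gives (3.1) at the Lebesgue points of $\mathcal H(\cdot,\bar u(\cdot))$.

Conversely, under (3.1), $\mathcal H(s,\bar u(s))$ agrees almost everywhere with the continuous function $\min_{U_0}\mathcal H(s,\cdot)$. The limit in Definition 2.1 therefore exists at every $t<T$ and equals $\mathcal H(t,v)-\min_{U_0}\mathcal H(t,\cdot)\ge0$. ∎

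For the rest of this section, fix a problem in $\mathcal P$. Then $\Phi$ is the transition matrix of $A$. On $L^2(0,T)$ we use the inner product $(x,y)=\int_0^Te^{-\rho t}\langle x(t),y(t)\rangle\,dt$ and its norm $\|\cdot\|$. For $g\in L^2$ and $g_T\in\mathbb R^n$, put

$$\Omega[g,g_T](t)=\int_t^T\lambda(s-t)\Phi^\top(s,t)g(s)\,ds+\lambda(T-t)\Phi^\top(T,t)g_T .$$

The next inequality replaces the duality identity of time-consistent control.

**Proposition 3.2.** Assume [F]. Let $u,g\in L^2$ and $g_T\in\mathbb R^n$, with $g_T=0$ if $\kappa_2<\infty$. Let $\dot Y=AY+Bu$, $Y(0)=0$, and $w=-B^\top\Omega[g,g_T]$. Then

$$(w,u)-c_1\|w\|\|u\|+\tau\Big[(g,Y)-c_2\|g\|\|Y\|+e^{-\rho T}\langle g_T,Y(T)\rangle\Big]\le0. \tag{3.2}$$

*Proof.* **Step 1: functional calculus.** We use the Sz.-Nagy–Foias calculus [18, Chapter III, §§2 and 8]. Let $(S_r)$ be a strongly continuous contraction semigroup without unitary part on a complex Hilbert space. Then there is a unital algebra homomorphism $F\mapsto F[S]$ from $H^\infty(\Pi)$ to the bounded operators, with $\|F[S]\|\le\sup|F|$. It sends $e^{-rz}$ to $S_r$, and it sends bounded pointwise convergent sequences to weakly convergent ones.

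A semigroup with $S_T=0$ has no unitary part. For such semigroups we record two consequences.

(i) Let $k$ be continuous, with $e^{-\varepsilon r}k(r)$ integrable for every $\varepsilon>0$. If its Laplace transform $\hat k$ is bounded on $\Pi$, then $\hat k[S]=\int_0^Tk(r)S_r\,dr$. For integrable $k$, this follows by truncation and Riemann sums. In general, apply that case to $e^{-\varepsilon r}k(r)$ and let $\varepsilon\to0$.

(ii) If a bounded operator $V$ satisfies $VS_r=\tilde S_rV$ for all $r$, then $VF[S]=F[\tilde S]V$. By (i), this holds for $F=1/(1+z)$, and hence for polynomials in $(z-1)/(z+1)$. Every $F\in H^\infty(\Pi)$ is a bounded pointwise limit of such polynomials, namely its Fejér means.

**Step 2: a formula for $\Omega$.** On the complexified space $L^2$, define

$$(S_rg)(t)=e^{-\rho r}\Phi^\top(t+r,t)\,g(t+r)\quad\text{if }t+r\le T,\qquad (S_rg)(t)=0\quad\text{otherwise}.$$

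By (C1), $|\Phi(t+r,t)|\le e^{\rho r/2}$. Thus $(S_r)$ is a strongly continuous contraction semigroup with $S_T=0$. Put

$$J=\int_0^TS_r\,dr,\qquad \Lambda=\int_0^T\lambda_0(r)S_r\,dr,\qquad D=\int_0^Te^{-r}S_r\,dr .$$

These operators commute. Differentiating $Jg$ shows that $J$ is injective.

Condition [F] makes $\mu$ bounded, because $c_1<1$. The function $\mu/(1+z)$ is the Laplace transform of $\lambda_0-e^{-r}*\lambda_0$, so (i) gives $D\mu[S]=(I-D)\Lambda$. Likewise, $e^{-r}=1-e^{-r}*1$ gives $D=(I-D)J$. Since $\|D\|<1$, we conclude that $J\mu[S]=\Lambda$.

Let $E(t)=e^{-\rho(T-t)}\Phi^\top(T,t)g_T$ and $G=Jg+E$. We have $(S_rE)(t)=E(t)$ for $r\le T-t$. Therefore

$$J\big(\lambda_0(T-\cdot)E\big)(t)=\Big(\int_0^{T-t}\lambda_0(r)\,dr\Big)E(t)=(\Lambda E)(t).$$

As $\Omega[g,g_T]=\Lambda g+\lambda_0(T-\cdot)E$, it follows that $J\Omega[g,g_T]=\Lambda G=J\mu[S]G$. Hence

$$\Omega[g,g_T]=\mu[S]G. \tag{3.3}$$

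**Step 3: the estimate.** If $c_1>0$, let $\tilde\Phi$ be the transition matrix of $\tilde A$, and define $\tilde S_r$ from it as above. Condition (C3) gives $\Phi(s,t)B(t)=B(s)\tilde\Phi(s,t)$, so $B^\top S_r=\tilde S_rB^\top$. If $c_2>0$, then $G=Jg$. Thus [F], (3.3) and (ii) yield

$$w+c_1\alpha_1[\tilde S]w=-\tau B^\top G-\tau c_2B^\top J\alpha_2[S]g, \tag{3.4}$$

where a term with $c_i=0$ is omitted. By Fubini's theorem,

$$(B^\top Jg',u)=(g',Y)\quad\text{for all }g'\in L^2,\qquad (B^\top E,u)=e^{-\rho T}\langle g_T,Y(T)\rangle.$$

Pair (3.4) with $u$ and take real parts. Since $\alpha_1[\tilde S]$ and $\alpha_2[S]$ are contractions, (3.2) follows. ∎

**Theorem 3.3.** Assume [F]. Then every problem in $\mathcal P$ has exactly one equilibrium control from each $y_0\in\mathbb R^n$. This control is continuous.

*Proof.* Let $\hat u(t,W)$ minimize $\ell(t,v)-\langle W,v\rangle$ over $v\in U$. By strong convexity, $\hat u$ is well defined and continuous, and

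$$\langle W-W',\hat u(t,W)-\hat u(t,W')\rangle\ge\nu|\hat u(t,W)-\hat u(t,W')|^2. \tag{3.5}$$

Put $\mathcal W[Y]=-B^\top\Omega[f_y(\cdot,Y),\gamma_y(Y(T))]$. By Proposition 3.1, a control $u$ with trajectory $Y$ is an equilibrium exactly when $u=\hat u(\cdot,\mathcal W[Y])$. In particular, equilibria are continuous.

If $q$ is $a$-strongly convex with a $b$-Lipschitz gradient, then by [19, Theorem 2.1.12],

$$(a+b)\langle\nabla q(x)-\nabla q(x'),x-x'\rangle\ge ab|x-x'|^2+|\nabla q(x)-\nabla q(x')|^2 .$$

Apply this at each time, integrate, and use the arithmetic-geometric mean inequality. Writing $\delta$ for differences, we get

$$(\delta\nabla q,\delta x)\ge c(b/a)\,\|\delta\nabla q\|\,\|\delta x\|. \tag{3.6}$$

Now let $W_1,W_2$ be continuous functions, let $u_j=\hat u(\cdot,W_j)$, and let $Y_j$ be their trajectories from $y_0$. There is $\nu'>0$, depending only on the problem and on $\kappa_1$, such that

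$$(\delta W,\delta u)-c_1\|\delta W\|\|\delta u\|\ge\nu'\|\delta u\|^2. \tag{3.7}$$

For $\kappa_1=\infty$ this is (3.5). Otherwise $W_j=\ell_u(\cdot,u_j)$, and (3.6) holds for $\ell$ with a constant $c'>c_1$. We may then take $\nu'=(1-c_1/c')\nu$.

For $\vartheta\in[0,1]$, apply Proposition 3.2 to $\delta u$, $\delta Y$ and

$$g=\vartheta[f_y(\cdot,Y_1)-f_y(\cdot,Y_2)],\qquad g_T=\vartheta[\gamma_y(Y_1(T))-\gamma_y(Y_2(T))].$$

The bracket in (3.2) is nonnegative, by convexity if $\kappa_2=\infty$ and by (3.6) otherwise. So $w=\vartheta(\mathcal W[Y_1]-\mathcal W[Y_2])$ satisfies $(w,\delta u)\le c_1\|w\|\|\delta u\|$. Subtracting this from (3.7) gives

$$\nu'\|u_1-u_2\|\le2\,\big\|W_1-W_2-\vartheta(\mathcal W[Y_1]-\mathcal W[Y_2])\big\|. \tag{3.8}$$

For two equilibria, take $\vartheta=1$ and $W_j=\mathcal W[Y_j]$. Then (3.8) proves uniqueness.

For existence, let $\mathcal T(\vartheta,Y)$ be the trajectory from $y_0$ of the control $\hat u(\cdot,\vartheta\mathcal W[Y])$. By the Arzelà–Ascoli theorem, $\mathcal T$ is a continuous compact map from $[0,1]\times C([0,T];\mathbb R^n)$ to $C([0,T];\mathbb R^n)$. It is constant for $\vartheta=0$.

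If $Y_1=\mathcal T(\vartheta,Y_1)$, use (3.8) with $W_1=\vartheta\mathcal W[Y_1]$ and $W_2=0$. This gives

$$\nu'\|u_1-u_2\|\le2\|\mathcal W[Y_2]\|,$$

where $u_2$ and $Y_2$ depend on neither $\vartheta$ nor $Y_1$. All fixed points are therefore uniformly bounded. By the Leray–Schauder theorem [20, Theorem 11.6], a compact homotopy that starts at a constant map and has uniformly bounded fixed points has a fixed point at $\vartheta=1$. This fixed point gives an equilibrium. ∎

## 4. LQ problems with time inconsistency

An *LQ problem* in $\mathcal P$ is one with $U=\mathbb R^m$ and

$$f=\tfrac12\langle Q(s)y,y\rangle,\qquad \ell=\tfrac12\langle R(s)u,u\rangle,\qquad \gamma=\tfrac12\langle Ny,y\rangle,$$

where $Q,R,N$ are symmetric. Put $\Sigma=BR^{-1}B^\top$. The Riccati type equation is

$$\Gamma(t)=\int_t^T\lambda(s-t)\Phi^\top(s,t)Q(s)\hat\Phi(s,t)\,ds+\lambda(T-t)\Phi^\top(T,t)N\hat\Phi(T,t), \tag{4.1}$$

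where $\hat\Phi$ is the transition matrix of $A-\Sigma\Gamma$. For $\lambda\in C^1$, this is the integral form of [10, (4.17)] with the weights $\lambda(s-t)Q(s)$, $\lambda(s-t)R(s)$ and $\lambda(T-t)N$.

Consider also the matrix system

$$\dot X=AX-\Sigma P,\qquad X(T)=I,\qquad P=\Omega[QX,N], \tag{4.2}$$

where $\Omega$ acts on columns. Eliminating $P$ gives a backward linear Volterra equation of the second kind. Hence (4.2) has a unique continuous solution.

**Proposition 4.1.** The equilibria of an LQ problem on $[t_0,T]$ from the state $y_0$ correspond bijectively to the solutions $\xi$ of $X(t_0)\xi=y_0$. Equation (4.1) has a continuous solution on $[0,T]$ if and only if every $X(t)$ is invertible. In that case $\Gamma=PX^{-1}$, and the equilibrium is $\bar u=-R^{-1}B^\top\Gamma\bar Y$.

*Proof.* By Proposition 3.1, equilibria correspond to solutions of

$$\dot Y=AY-\Sigma\omega,\qquad Y(t_0)=y_0,\qquad \omega=\Omega[QY,NY(T)],$$

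through $u=-R^{-1}B^\top\omega$. Uniqueness for the Volterra equation forces $(Y,\omega)=(X\xi,P\xi)$ with $\xi=Y(T)$. This proves the first claim.

If $X$ is invertible and $\Gamma=PX^{-1}$, then $\hat\Phi(s,t)=X(s)X(t)^{-1}$, and (4.1) follows. Conversely, if $\Gamma$ solves (4.1), then $X(t)=\hat\Phi(t,T)$ is invertible and $(X,\Gamma X)$ solves (4.2). ∎

We now prove that [F] is necessary. We first reduce its failure to finitely many points. We then construct a stationary obstruction, and finally place it on a finite horizon.

Let $\mathbf z=(z_1,\dots,z_k)$ consist of distinct positive *nodes*, and put $\boldsymbol\mu=(\mu(z_j))_j$ and $\mathbf 1=(1,\dots,1)$. Products of vectors are taken coordinatewise. For $x\in\mathbb R^k$ define

$$\|x\|_{\rm P}=\inf\{\sup\nolimits_\Pi|\alpha|:\ \alpha\in H^\infty(\Pi),\ \alpha(z_j)=x_j\text{ for all }j\}.$$

Pick's theorem (see [17]) states that $\|x\|_{\rm P}\le1$ if and only if the matrix $[(1-x_ix_j)/(z_i+z_j)]$ is positive semidefinite. Let $\mathsf C=[1/(z_i+z_j)]$, which is positive definite, and put $M_x=\mathsf C^{1/2}\operatorname{diag}(x)\mathsf C^{-1/2}$. Then $\|x\|_{\rm P}$ is the operator norm of $M_x$, and

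$$M_xM_y=M_{xy},\qquad M_{\mathbf z}+M_{\mathbf z}^\top=\mathsf C^{-1/2}\mathbf 1\mathbf 1^\top\mathsf C^{-1/2}\ge0. \tag{4.3}$$

For $0<d<1$, introduce the open convex cone

$$\mathcal O(d)=\{x\in\mathbb R^k:\ \|x-\tau\mathbf 1\|_{\rm P}<d\tau\text{ for some }\tau>0\}.$$

**Proposition 4.2.** If [F] fails, there are finitely many nodes and numbers $d_i\in(c_i,1)$ such that

$$\boldsymbol\mu\,\mathcal O(d_1)\cap\mathcal O(d_2)=\emptyset. \tag{4.4}$$

*Proof.* Suppose not. For each $k$ use the nodes $1+1/j$, $j\le k$, and numbers $d_i^k\in(c_i,1)$ decreasing to $c_i$. We obtain $\tau_k>0$ and holomorphic $\alpha_i^k$, bounded by one, such that

$$(1+d_1^k\alpha_1^k)\mu=\tau_k(1+d_2^k\alpha_2^k)$$

at these nodes. Evaluation at the node $2$ shows that the $\tau_k$ lie in a compact subset of $(0,\infty)$. By Montel's theorem, we can pass to a limit along a subsequence. The identity in [F] then holds at all points $1+1/j$. These points accumulate in $\Pi$, so the identity holds everywhere, a contradiction. ∎

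When (4.4) holds, choose finite $\kappa_i'\in(1,\kappa_i)$ with $c_i'=c(\kappa_i')<d_i$, and put

$$\sigma_i(x,y)=2\langle x,y\rangle-c_i'(|x|^2+|y|^2).$$

**Proposition 4.3.** Suppose that (4.4) holds with $k$ nodes. Then there are $k\times k$ matrices $A_*,\tilde A_*,B_*$ and vectors $Y_*,g_*,u_*,w_*$ with the following properties.

1. The symmetric parts of $A_*$ and $\tilde A_*$ are negative semidefinite. The eigenvalues of $A_*$ are $-z_1,\dots,-z_k$. The matrix $B_*$ is invertible, and $A_*B_*=B_*\tilde A_*$.
2. $A_*Y_*+B_*u_*=0$ and $w_*=-B_*^\top\int_0^\infty\lambda_0(r)e^{A_*^\top r}g_*\,dr$.
3. $\sigma_1(u_*,w_*)>0$ and $\sigma_2(Y_*,g_*)>0$.

*Proof.* Separate the two cones. We obtain a nonzero linear functional $\varphi_2$ that is nonnegative on $\mathcal O(d_2)$ and for which $\varphi_1(x)=-\varphi_2(\boldsymbol\mu x)$ is nonnegative on $\mathcal O(d_1)$. The entries of $\boldsymbol\mu$ are positive, so $\varphi_1\ne0$. In the norm dual to $\|\cdot\|_{\rm P}$ we have $\varphi_i(\mathbf 1)\ge d_i\|\varphi_i\|$, and hence

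$$\varphi_i(\mathbf 1)>c_i'\|\varphi_i\|,\qquad i=1,2. \tag{4.5}$$

Perturb $\varphi_2$ slightly, and $\varphi_1$ with it. We can preserve (4.5) and arrange that $\varphi_i(e_j)\neq0$ for all coordinate vectors $e_j$.

Extend the functional $M_x\mapsto\varphi_i(x)$ to all $k\times k$ matrices by the Hahn–Banach theorem. The dual of the operator norm is the trace norm. A singular value decomposition therefore gives matrices $V_i,W_i$ with

$$\varphi_i(x)=\operatorname{tr}(W_i^\top M_xV_i),\qquad \operatorname{tr}(V_i^\top V_i)=\operatorname{tr}(W_i^\top W_i)=\|\varphi_i\|.$$

Define $\langle x,y\rangle_i=\operatorname{tr}\big((M_xV_i)^\top M_yV_i\big)$. This is an inner product on $\mathbb R^k$. Indeed, if $M_xV_i=0$, then $M_{e_jx}V_i=0$, so $x_j\varphi_i(e_j)=0$ for every $j$. By (4.3) and the Cauchy–Schwarz inequality,

$$\langle\mathbf zx,x\rangle_i\ge0,\qquad |\mathbf 1|_i^2=\|\varphi_i\|,\qquad |\varphi_i(x)|\le\|\varphi_i\|^{1/2}|x|_i .$$

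Let $r_i$ represent $\varphi_i$ in this inner product. Then $|r_i|_i^2\le\|\varphi_i\|$, and (4.5) gives

$$2\langle\mathbf 1,r_i\rangle_i-c_i'(|\mathbf 1|_i^2+|r_i|_i^2)>0.$$

Take $(\mathbb R^k,\langle\cdot,\cdot\rangle_2)$ as the state space and $(\mathbb R^k,\langle\cdot,\cdot\rangle_1)$ as the control space. Let $A_*$ and $\tilde A_*$ be multiplication by $-\mathbf z$ on these spaces, respectively. Let $B_*$ be multiplication by $\mathbf z$, from the control space to the state space. Set $Y_*=\mathbf 1$, $u_*=\mathbf 1$, $g_*=r_2$ and $w_*=r_1$.

Only the formula for $w_*$ remains to be checked. For every $x$,

$$-\Big\langle g_*,\int_0^\infty\lambda_0(r)e^{A_*r}B_*x\,dr\Big\rangle_2=-\varphi_2(\boldsymbol\mu x)=\varphi_1(x)=\langle w_*,x\rangle_1 .$$

Expressing all objects in orthonormal bases of the two spaces completes the proof. ∎

**Theorem 4.4.** Suppose that (4.4) holds with $k$ nodes. Then $\mathcal P$ contains an LQ problem with $n=m=k+1$, constant $A,B,Q$, and $N=0$, for which $X(0)$ is singular. This problem has no equilibrium from any $y_0$ outside a proper subspace, and infinitely many from each $y_0$ in that subspace. Its equation (4.1) has no continuous solution on $[0,T]$.

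*Proof.* By Proposition 4.1, it suffices to construct an equilibrium with $Y(0)=0$ and $Y(T)\ne0$.

We may assume $\rho=0$, so that $\lambda=\lambda_0$. Indeed, an example for $\lambda_0$ becomes one for $\lambda$ if we add $\frac\rho2I$ to $A$ and $\tilde A$ and multiply $Y,u,\omega$ by $e^{\rho t/2}$.

We shall use a rank-one interpolation formula. Suppose $\sigma_i(x,y)>0$, and put $a=(\kappa_i')^{-1/2}$ and $e=y-ax$. Then

$$\sigma_i(x,y)/c_i'=(a^{-1}-a)\langle e,x\rangle-|e|^2 .$$

Consequently the symmetric matrix

$$\mathsf M_i(x,y)=aI+\frac{ee^\top}{\langle e,x\rangle} \tag{4.6}$$

maps $x$ to $y$, has spectrum in $[a,a^{-1}]$, and depends continuously on $(x,y)$.

Let $T=2L+1$ with $L\ge2$. We first fix a small $\varepsilon\le\min(1,\frac12\min_jz_j)$ and then take $L$ large. Let $\eta:\mathbb R\to[0,1]$ be smooth, with $\eta=0$ on $(-\infty,0]$ and $\eta=1$ on $[1,\infty)$.

**Step 1: localizing the stationary solution.** Put

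$$\chi_0(t)=\frac{e^{\varepsilon L/2}}{\cosh(\varepsilon(t-L))},\qquad \chi(t)=\chi_0(t)\,\eta(t)\,\eta(2L-t),$$

$$Y^1=\chi Y_*,\qquad u^1=\chi u_*+\dot\chi B_*^{-1}Y_*,\qquad w^1(t)=-B_*^\top\int_0^\infty\lambda(r)e^{A_*^\top r}\chi(t+r)g_*\,dr .$$

Then $\dot Y^1=A_*Y^1+B_*u^1$ and $Y^1(0)=0$. All three functions vanish on $[2L,T]$.

In this step, $C$ denotes constants independent of $\varepsilon$ and $L$. For $t,r\ge0$ we have

$$|\chi-\chi_0|\le Ce^{-\varepsilon L/2},\qquad |\dot\chi|\le\varepsilon\chi_0+Ce^{-\varepsilon L/2},\qquad |\chi_0(t+r)-\chi_0(t)|\le\varepsilon re^{\varepsilon r}\chi_0(t).$$

Moreover, $|e^{A_*^\top r}|\le Ce^{-r\min_j z_j}$ and $\log\lambda(r)=o(r)$. It follows that

$$|u^1-\chi_0u_*|+|w^1-\chi_0w_*|\le C\varepsilon\chi_0+Ce^{-\varepsilon L/2}.$$

Write $\sigma_*=\sigma_1(u_*,w_*)>0$. Expanding the quadratic form and using Young's inequality, we can fix $\varepsilon$ so small that, for all $L\ge2$,

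$$\sigma_1(u^1,w^1)\ge\tfrac12\sigma_*\chi_0^2-Ce^{-\varepsilon L}\qquad\text{on }[0,T]. \tag{4.7}$$

**Step 2: one more coordinate for the two ends.** Put $b=e^{-\varepsilon L/4}$, and note that $\max_{[0,T]}|\log\lambda|=o(L)$. For large $L$ we have $b^2T^2\max_{[0,T]}\lambda\le\frac12$. The equation

$$y(t)=1+b^2\int_t^T\int_s^T\lambda(r-s)y(r)\,dr\,ds$$

then has a solution with $1\le y\le2$ and $|\dot y|\le1$. Define

$$\zeta(t)=\eta(t-L)y(t),\qquad p(t)=\int_t^T\lambda(s-t)\zeta(s)\,ds .$$

Since $\zeta\ge1$ on $[2L,T]$, we have $\min_{[0,T]}\lambda\le p\le2T\max_{[0,T]}\lambda$ on $[0,2L]$. Thus $\log p=o(L)$ uniformly on that interval. Set

$$Y^0(t)=b^2\big(1-\eta(t-L)\big)\int_0^tp(s)\,ds-\zeta(t),$$

$$u^0=\dot Y^0/b,\qquad w^0(t)=-b\int_t^T\lambda(s-t)Y^0(s)\,ds .$$

Then $Y^0(0)=0$ and $Y^0(T)=-1$. For large $L$, the definitions give the following.

- On $[0,L]$, we have $u^0=bp$ and $|w^0-bp|\le b^3e^{o(L)}$. Hence $w^0/u^0\to1$ uniformly as $L\to\infty$.
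- On $[L,L+1]$, we have $|u^0|\le C/b$ and $|w^0|\le1$.
- On $[L+1,T]$, we have $u^0=w^0=bp$, because $\dot y=-b^2p$ there.

Since $c_1'<1$, we obtain

$$\begin{aligned}\sigma_1(u^0,w^0)&\ge(1-c_1')b^2p^2\ge e^{-\varepsilon L/2-o(L)}&&\text{on }[0,L]\cup[L+1,2L],\\ \sigma_1(u^0,w^0)&\ge-Ce^{\varepsilon L/2}&&\text{on }[L,L+1].\end{aligned} \tag{4.8}$$

**Step 3: the control problem.** Let $Y=(Y^0,Y^1)$, $u=(u^0,u^1)$ and $w=(w^0,w^1)$. On $[L,L+1]$ we have $\chi_0^2\ge e^{\varepsilon L}/\cosh^2 1$. Adding (4.7) and (4.8), we find that $\sigma_1(u,w)>0$ on all of $[0,2L]$ for large $L$. Define

$$A=\operatorname{diag}(0,A_*),\qquad \tilde A=\operatorname{diag}(0,\tilde A_*),\qquad B=\operatorname{diag}(b,B_*),$$

$$Q=\operatorname{diag}\big(1,\mathsf M_2(Y_*,g_*)\big),\qquad R(t)=\mathsf M_1(u(t),w(t))\quad(0\le t\le2L),$$

and put $R(t)=R(2L)$ for $t>2L$. By (4.6) and Proposition 4.3, these data, with $N=0$, define a problem in $\mathcal P$.

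By construction, $Ru=w$ on $[0,2L]$. On $[2L,T]$ we have $u=w=(bp,0)$ with $p(2L)>0$. Thus $R(2L)$ fixes the first coordinate vector, and $Ru=w$ there as well. Finally, $\dot Y=AY+Bu$ and $w=-B^\top\Omega[QY,0]$. By Proposition 3.1, $u$ is an equilibrium with $Y(0)=0$ and $Y(T)\ne0$. ∎

If $\lambda$ is $C^1$ and nonincreasing, these examples satisfy assumptions (Q1)–(Q4) of [10]. We can now state the main result.

**Theorem 4.5.** Let $\lambda$ be a discount function and let $\kappa_1,\kappa_2\in(1,\infty]$. For the class $\mathcal P(\lambda,\kappa_1,\kappa_2)$ defined by (C1)–(C4), the following are equivalent.

(a) Condition [F] holds.

(b) Every problem in the class has at least one equilibrium control from each initial state.

(c) Every problem in the class has at most one equilibrium control from each initial state.

(d) For every LQ problem in the class, (4.1) has a continuous solution on $[0,T]$.

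When these hold, the solution in (d) is unique and the LQ equilibrium is $\bar u=-R^{-1}B^\top\Gamma\bar Y$.

*Proof.* Theorem 3.3 shows that (a) implies (b) and (c). The class is preserved by restriction to $[t_0,T]$ followed by a time shift. Under (a), every $X(t_0)$ is therefore invertible, and Proposition 4.1 gives (d) and the last assertion. If (a) fails, Proposition 4.2 and Theorem 4.4 provide a single problem that violates (b), (c) and (d). ∎

To evaluate the criterion, put $\Theta=\theta(\kappa_1)\theta(\kappa_2)$. Taking absolute values in [F] shows that it implies

$$|\mu(z)|\ge\Theta\,|\mu(z')|\qquad\text{for all }z,z'\in\Pi. \tag{4.9}$$

In the other direction, [F] holds whenever

$$\mu(\Pi)\text{ lies in a closed disc with diameter }[r_-,r_+]\subset(0,\infty),\qquad r_-/r_+\ge\Theta. \tag{4.10}$$

Indeed, if $\Theta=1$, then (4.10) makes $\mu$ a positive constant. Otherwise take $\tau=r_-(1+c_1)/(1-c_2)$. The Möbius map $\alpha\mapsto\tau(1+c_2\alpha)/(1-c_1\alpha)$ sends the closed unit disc onto the disc with diameter $[r_-,r_-/\Theta]$. Composing its inverse with $\mu$ gives $\alpha_2$, and we take $\alpha_1=-\alpha_2$.

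**Corollary 4.6.** Let $\lambda(r)=\int e^{-qr}\,\mathfrak m(dq)$, where $\mathfrak m$ is a probability measure on $[0,\infty)$. Its long-run rate is $\rho=\min\operatorname{supp}\mathfrak m$. Put $\beta=\mathfrak m(\{\rho\})$. Then (a)–(d) hold if and only if

$$\beta\ge\theta(\kappa_1)\theta(\kappa_2).$$

If this inequality fails, the class contains an LQ problem with $n=m=3$ that has no equilibrium for almost every initial state.

*Proof.* The value of $\rho$ follows from $\mathfrak m([\rho,\rho+\delta])e^{-(\rho+\delta)r}\le\lambda(r)\le e^{-\rho r}$ for all $\delta>0$. Moreover,

$$\mu(z)=\beta+\int_{q>\rho}\frac{z}{z+q-\rho}\,\mathfrak m(dq).$$

The integrand lies in the disc with diameter $[0,1]$. So $\mu(\Pi)$ lies in the disc with diameter $[\beta,1]$, and (4.10) proves sufficiency.

On the real axis, $\mu(0+)=\beta$ and $\mu(+\infty)=1$. If $\beta<\Theta$, we can therefore choose two nodes and $d_i\in(c_i,1)$ with

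$$\frac{\mu(z_1)}{\mu(z_2)}<\frac{1-d_1}{1+d_1}\cdot\frac{1-d_2}{1+d_2}.$$

A vector in $\mathcal O(d)$ has positive coordinates, and the ratio of any two exceeds $(1-d)/(1+d)$. Hence (4.4) holds with $k=2$, and Theorem 4.4 applies. ∎

For example, let $\lambda(r)=\frac14e^{-\rho r}+\frac34e^{-\rho'r}$ with $\rho'>\rho\ge0$, and let $\kappa_2=\infty$. The criterion is then exactly $\kappa_1\le9$. For the hyperbolic discount function $\lambda(r)=1/(1+r)$ we have $\beta=0$, so no pair $\kappa_1,\kappa_2>1$ works on all horizons. On a given horizon there is still a positive result.

**Corollary 4.7.** Fix $\beta\in(0,1]$ and $\kappa_1,\kappa_2\in(1,\infty]$. Consider all problems satisfying (C1)–(C4) with $\rho$ replaced by $0$, where $\lambda$ is continuous and nonincreasing on $[0,T]$, with $\lambda(0)=1$ and $\lambda(T)\ge\beta$. All these problems have exactly one equilibrium from each initial state if and only if

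$$\frac{\beta}{2-\beta}\ge\theta(\kappa_1)\theta(\kappa_2).$$

*Proof.* Extend $\lambda$ by the constant $\lambda(T)$. Its long-run rate is then $0$, and $\mu(z)=1+\int_0^\infty e^{-zr}\,d\lambda(r)$. Thus $|\mu-1|\le1-\beta$. Sufficiency follows from (4.10), with diameter $[\beta,2-\beta]$, and Theorem 3.3.

Conversely, take a smooth nonincreasing $\lambda$ equal to $1$ on $[0,1]$ and to $\beta$ on $[1+\delta,\infty)$. Then $\mu$ extends to an entire function with $\mu(0)=\beta$, and $\mu(i\pi)\to2-\beta$ as $\delta\to0$. If $\beta/(2-\beta)<\Theta$, then (4.9) fails for small $\delta$, and Theorem 4.5 applies. ∎

**Remark 4.8.** We have $\theta(\kappa)\to0$ as $\kappa\downarrow1$. Suppose that $A+A^\top\le0$ and that $\lambda$ is continuous, positive and nonincreasing. Corollary 4.7 then gives existence and uniqueness, on every horizon and in every dimension, in each of two cases:

1. $B=I$, $U=\mathbb R^n$ and $\ell=\frac12|u|^2$, with arbitrary $f,\gamma$ as in (C2).
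2. $f=\frac12|y-y_d(s)|^2$ for a continuous target $y_d$ and $\gamma=0$, with arbitrary $B,U,\ell$ as in (C1)–(C2).

**Remark 4.9.** The restrictions on the dynamics cannot simply be omitted. If $\lambda$ is not exponential, then $\mu$ is not constant, so [F] fails for $\kappa_1=\kappa_2=\infty$. In the resulting example, the substitution $u\mapsto R^{1/2}u$ makes $\operatorname{cond}(\ell)=1$, at the price of the compatibility condition in (C3). Alternatively, the substitution $y\mapsto Q^{1/2}y$ makes $\operatorname{cond}(f)=1$, at the price of the bound on $A$ in (C1). Neither substitution affects the nonexistence of equilibria.
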